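# Maximal Dissent Is an Optimal Way to Gossip: Sharp Rates for Distributed Subgradient Methods on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents run the distributed subgradient method and may use their current estimates to decide who averages with whom. Verma, Vasconcelos, Mitra, and Touri proved that averaging across the largest disagreement gives almost sure convergence. They left open how the rate depends on the graph. We answer this question for their gossip schemes.

On every connected graph, beyond an explicit horizon, the worst-case error after $T$ rounds is of order $\sqrt{\Gamma/T}$. Here $\Gamma$ is an explicit invariant of the graph and of the communication constraint. Our lower bound holds for every rule for selecting edges, even one that knows the objective functions and the future. Hence Global and Local Max-Gossip are optimal, up to an absolute constant, under their respective constraints.

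For Load-Balancing, we show that the worst network factor over graphs with $n$ nodes has order exactly $n^3$, where the known general bound was $n^5$. We also prove almost sure convergence without a uniform contraction factor.

## 1 Introduction

In the distributed subgradient method [2], agents alternate between averaging their estimates and taking subgradient steps on private convex functions. In gossip versions of the method [3], one pair of neighbors averages in each round. Verma et al. [1] proposed choosing that pair by *maximal dissent*. Their main theorem states that all estimates converge almost surely to a common minimizer if the averaging matrices are doubly stochastic and contract the variance, in conditional expectation, by a fixed factor.

They also bound the error of the time-averaged estimates by a multiple of $\ln T/\sqrt T$. On a graph of diameter $D$, their network factor has order $nD^2$ for Global Max-Gossip, $n^2D^2$ for Local Max-Gossip, and $n^3D^2$ for Randomized Gossip and Load-Balancing. They give no lower bound, and they pose the dependence on diameter and edge density as an open problem.

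Greedy selection is better understood in problems with linear convergence. Üstebay et al. [4] bound the rate of greedy averaging by a variational constant of the graph. Max-distance rules for linear systems are analyzed in [5], and Costantini et al. [6] study greedy neighbor selection in a dual method for smooth, strongly convex problems. Convergence under other kinds of state dependence is proved in [7, 8].

For nonsmooth problems with state-independent averaging, Duchi et al. [9] relate the rate of dual averaging to the spectral gap and give a lower bound for a fixed matrix. Wu et al. [10] obtain last-iterate rates, and Scaman et al. [11] obtain optimal rates with a different, primal–dual algorithm. Bianchi et al. [12] allow state-independent contraction factors $\lambda_t\to1$ under conditions that force $t(1-\lambda_t)\to\infty$. To our knowledge, no earlier work determines the best rate that state-dependent selection can give the subgradient method.

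### 1.1 Contributions

The variance used in [1] is not the quantity through which Lipschitz objectives feel disagreement. We work with the mean absolute deviation instead and obtain the following results.

- We prove the main theorem of [1] under a weaker hypothesis (Theorem 1). In particular, suitable step-sizes exist for contraction factors $\lambda_t$ exactly when $\sum_t(1-\lambda_t)=\infty$.
- We prove the rate $\sqrt{\Gamma/T}$, with no logarithm, for time averages and, on longer horizons, for the last iterate of every agent (Theorem 2).
- As our main result, we prove a matching lower bound on every graph and for every selection rule (Theorem 3). It covers all non-increasing step-sizes with any weighted average of the iterates, and arbitrary step-sizes with the last iterate.
- We construct a planar problem on the cycle on which Load-Balancing averages only one edge per round, forever. This shows that our $O(n^3)$ network factor for that scheme is attained (Theorem 4).

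### 1.2 Organization

Section 2 states the problem and Section 3 describes the averaging schemes. Section 4 introduces $\Gamma$. Section 5 treats almost sure convergence, and Section 6 gives the upper and lower bounds on the rate. Section 7 evaluates the rate on standard graphs, and Section 8 concludes. Technical proofs are in the appendices.

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ be the all-ones vector. A matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$ with mean $\bar x$. Vector norms are Euclidean. For matrices we use the *normalized* inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm $\|X\|$. Put

$$M(X)=\frac1n\sum_i\|x_i-\bar x\|,\qquad V(X)=\frac1n\sum_i\|x_i-\bar x\|^2,\qquad M_\infty(X)=\max_i\|x_i-\bar x\|.$$

Then $M^2\le V\le M_\infty^2$. A doubly stochastic matrix $A$ preserves $\bar x$ and, by convexity, increases none of these three quantities. We write

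$$q_A(X)=V(X)-V(AX)=\|X\|^2-\|AX\|^2\ge0 .$$

## 2 Problem Formulation

There are $n\ge2$ agents on a connected graph $\mathcal G=([n],\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Agent $i$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1n\sum_if_i$, which is the objective of [1] divided by $n$. Two assumptions hold throughout.

**Assumption 1 (Existence of a minimizer).** $F$ attains its minimum $F^*$ on a non-empty set $\mathcal W^*$.

**Assumption 2 (Lipschitz objectives).** Every subgradient of every $f_i$ has norm at most $L$, where $L>0$.

Given a deterministic $X(0)$ and deterministic step-sizes $\alpha_t\ge0$, the method of [1] is

$$W(t)=A(t)X(t-1),\qquad X(t)=W(t)-\alpha_tG(t),\qquad t\ge1. \tag{1}$$

The matrix $A(t)$ is doubly stochastic and may be random and state-dependent. The rows of $G(t)$ are arbitrary subgradients $g_i(t)\in\partial f_i(w_i(t))$. We let $\mathcal F_t$ be the history through round $t$. Note that $\bar w(t)=\bar x(t-1)$.

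## 3 State-dependent average-consensus

To compare schemes, we separate the communication that is available in a round from the choice made among the options.

**Definition 1 (Communication model).** A *communication model* is an i.i.d. sequence of *menus* $\mathcal M_t$ with finitely many possible values. Each menu is a finite, non-empty set of symmetric, positive semidefinite, doubly stochastic matrices. A *rule* is any random sequence with $A(t)\in\mathcal M_t$. The *dissent form* of the model is

$$\mathcal D(X)=\mathbb E\max_{A\in\mathcal M_1}q_A(X).$$

We assume that $\mathcal D(X)>0$ whenever $V(X)>0$. In the *max-dissent rule*, the menu $\mathcal M_t$ is drawn independently of $\mathcal F_{t-1}$, and $A(t)$ maximizes $q_A(X(t-1))$ over it.

Let $B_{ij}$ be the orthogonal projection that replaces $x_i$ and $x_j$ by their average. It satisfies $q_{B_{ij}}(X)=\|x_i-x_j\|^2/(2n)$. Each of the three gossip schemes in [1] is the max-dissent rule of a model.

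### 3.1 Randomized Gossip

A uniformly random agent $i$ draws a neighbor $j$ with probability $P_{ij}>0$. The menu is $\{B_{ij}\}$, and

$$\mathcal D_{\rm rg}(X)=\frac1{2n^2}\sum_i\sum_{j\in\mathcal N_i}P_{ij}\|x_i-x_j\|^2 .$$

### 3.2 Global Max-Gossip

The menu contains $B_{ij}$ for every edge, and

$$\mathcal D_{\rm gl}(X)=\frac1{2n}\max_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2 .$$

### 3.3 Local Max-Gossip

A uniformly random agent $i$ wakes up. The menu is $\{B_{ij}:j\in\mathcal N_i\}$, and

$$\mathcal D_{\rm loc}(X)=\frac1{2n^2}\sum_i\max_{j\in\mathcal N_i}\|x_i-x_j\|^2 .$$

### 3.4 Load-Balancing

Every agent sends a request to each of its farthest neighbors. Among those farthest neighbors that also requested it, the agent acknowledges one, uniformly and independently. All pairs that acknowledge each other average. This is the protocol as used in [1, Proposition 1]. It can average many disjoint edges at once, but it need not pick the best matching, so we treat it separately.

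## 4 On the efficiency of Max-edges

**Definition 2 (Dissent constants).** For a communication model, let

$$\Gamma=\max_X\frac{M(X)^2}{\mathcal D(X)},\qquad \Lambda=\max_X\frac{M_\infty(X)^2}{\mathcal D(X)},$$

where $X$ ranges over states of any dimension with $V(X)>0$.

The ratios are invariant under translation, isometry, and scaling. We may therefore take $d=n$, $\bar x=0$, and $V(X)=1$, so the maxima are attained. The state $X=I$ has $M^2=V\ge\mathcal D$, so $1\le\Gamma\le\Lambda$. The constant $\Gamma$ will give the rate, and $\Lambda$ the horizon from which that rate is exact.

For Global Max-Gossip, $\Gamma$ measures how far the graph can be spread out without stretching an edge. Define

$$\sigma(\mathcal G)=\max\big\{M(X):\ \|x_i-x_j\|\le1\text{ for all }\{i,j\}\in\mathcal E\big\}.$$

This is a first-moment analogue of the spread constant [13] and of maximum variance unfolding [14].

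Let $\bar D=n^{-2}\sum_{i,j}\operatorname{dist}(i,j)\le D$ be the mean distance in $\mathcal G$. Let $\nu$ be the second smallest eigenvalue of its Laplacian, and let $k^*=\max_{\{i,j\}\in\mathcal E}\min\{|\mathcal N_i|,|\mathcal N_j|\}$.

**Proposition 1.** *On every connected graph, the following hold.*

1. *$\Gamma_{\rm gl}=2n\,\sigma(\mathcal G)^2$, and $\frac14\le\sigma(\mathcal G)^2\le\min\{\bar D^2,\ |\mathcal E|/(n\nu)\}$.*
2. *$\Lambda_{\rm gl}\le2nD^2$ and $\Lambda_{\rm loc}\le2n^2D$.*
3. *$\Gamma_{\rm gl}\le\Gamma_{\rm loc}\le\Gamma_{\rm rg}$. If $P_{ij}=1/|\mathcal N_i|$, then $\Gamma_{\rm rg}\le\min\{n\Gamma_{\rm loc},\ 2nk^*/\nu\}$.*

For any process of the form (1), write

$$m_t=M(X(t-1)),\qquad \delta_t=\mathbb E\big[q_{A(t)}(X(t-1))\mid\mathcal F_{t-1}\big].$$

A max-dissent rule has $\delta_t=\mathcal D(X(t-1))$. For Load-Balancing, the analysis in [1] loses a factor of order $n^2$ when ties occur. The next result shows that ties cost at most a factor of two.

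**Proposition 2.** *Load-Balancing satisfies $\delta_t\ge\frac12\mathcal D_{\rm gl}(X(t-1))$.*

Both propositions are proven in Appendix A.

## 5 Convergence of state-dependent Distributed Optimization

**Definition 3 (Dissipative averaging).** Let $\gamma_t\in[1,\infty)$ be $\mathcal F_{t-1}$-measurable. The matrices $A(t)$ are *$\gamma_t$-dissipative* if $m_t^2\le\gamma_t\delta_t$ almost surely for all $t$.

A max-dissent rule is $\Gamma$-dissipative, and Load-Balancing is $2\Gamma_{\rm gl}$-dissipative. Matrices that *contract with factors* $\lambda_t\in[0,1)$, meaning that

$$\mathbb E[V(W(t))\mid\mathcal F_{t-1}]\le\lambda_tV(X(t-1)),$$

are dissipative with $\gamma_t=1/(1-\lambda_t)$.

**Theorem 1 (Almost sure convergence).** *Suppose that the matrices in (1) are $\gamma_t$-dissipative, that $\sum_t\alpha_t=\infty$, and that $\sum_t\gamma_t\alpha_t^2<\infty$ almost surely. Then, almost surely, all the $w_i(t)$ converge to one point of $\mathcal W^*$, and*

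$$\sum_t\alpha_t\big(F(w_i(t))-F^*\big)<\infty\quad\text{for every } i\in[n].$$

The main theorem of [1] is the case of a constant contraction factor and non-increasing steps. Theorem 1 also identifies how much contraction is needed.

**Corollary 1.** *Let $\lambda_t\in[0,1)$ be deterministic. The following are equivalent.*

1. *Some positive step-size sequence gives almost sure convergence to a common minimizer for every problem and every scheme that contracts with factors $\lambda_t$.*
2. *$\sum_t(1-\lambda_t)=\infty$.*

The proofs use the variance removed by averaging to pay for the disagreement in the same round.

**Lemma 1.** *For $\gamma_t$-dissipative matrices and any $v\in\mathbb R^d$,*

$$\begin{aligned}\mathbb E\big[\|X(t)-\mathbf 1v^T\|^2\mid\mathcal F_{t-1}\big]\le{}&\|X(t-1)-\mathbf 1v^T\|^2+5\gamma_tL^2\alpha_t^2\\&-2\alpha_t\big(F(\bar x(t-1))-F(v)+Lm_t\big),\end{aligned}\tag{2}$$

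$$\mathbb E[V(X(t))\mid\mathcal F_{t-1}]\le V(X(t-1))-\tfrac12\delta_t+3\gamma_tL^2\alpha_t^2. \tag{3}$$

*Proof.* Averaging lowers $\|X-\mathbf 1v^T\|^2$ by exactly $q_{A(t)}(X(t-1))$. By convexity and Assumption 2,

$$\langle G(t),W(t)-\mathbf 1v^T\rangle\ge\frac1n\sum_if_i(w_i(t))-F(v)\ge F(\bar x(t-1))-F(v)-Lm_t .$$

Expand the square, and use $\|G(t)\|\le L$ and $4\alpha_tLm_t\le\delta_t+4\gamma_tL^2\alpha_t^2$. This gives (2).

Next,

$$V(X(t))\le\|X(t)-\mathbf 1\bar w(t)^T\|^2\le V(W(t))+2\alpha_tLm_t+L^2\alpha_t^2 .$$

Since $2\alpha_tLm_t\le\frac12\delta_t+2\gamma_tL^2\alpha_t^2$, we obtain (3). ∎

We use the Robbins–Siegmund theorem [15] in the following form. Let $u_t,b_t,c_t$ be non-negative and adapted, with $\mathbb E[u_t\mid\mathcal F_{t-1}]\le u_{t-1}-b_{t-1}+c_{t-1}$ and $\sum_tc_t<\infty$ almost surely. Then, almost surely, $u_t$ converges and $\sum_tb_t<\infty$.

*Proof of Theorem 1.* Apply this result to (2) for each $v$ in a countable dense subset of $\mathcal W^*$. Almost surely, $\|X(t)-\mathbf 1v^T\|$ converges for all these $v$, and

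$$\sum_t\alpha_t\big(F(\bar x(t-1))-F^*+Lm_t\big)<\infty. \tag{4}$$

Thus $X(t)$ is bounded. Because $\sum_t\alpha_t=\infty$, the bracket in (4) tends to zero along a subsequence. A further subsequence of $X(t)$ therefore converges to $\mathbf 1w^{*T}$ for some $w^*\in\mathcal W^*$.

For each $v$ in the dense set, $\|X(t)-\mathbf 1v^T\|$ must then converge to $\|w^*-v\|$. Hence $\limsup_t\|X(t)-\mathbf 1w^{*T}\|\le2\|w^*-v\|$. Letting $v\to w^*$ proves the convergence of $X(t)$, and so of $W(t)$.

The last claim follows from (4) and $F(w_i(t))\le F(\bar x(t-1))+nLm_t$. ∎

*Proof of Corollary 1.* Put $p_t=1-\lambda_t$ and $s_t=p_1+\dots+p_t$. If $s_t\to\infty$, the Abel–Dini theorem gives $\sum_tp_t/s_t=\infty$ and $\sum_tp_t/s_t^2<\infty$. So Theorem 1 applies with $\alpha_t=p_t/s_t$.

If $\sum_tp_t<\infty$, take two agents with $f_1(x)=x$ and $f_2(x)=-x$, both starting at zero. Let them average in round $t$ independently with probability $p_t$. Almost surely they average only finitely often. After that their gap is positive and increasing, whatever the positive step-sizes are. ∎

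## 6 Convergence Rate

### 6.1 Upper bounds

Let $\tilde w_i(T)=\sum_{t\le T}\alpha_tw_i(t)\big/\sum_{t\le T}\alpha_t$ be the time average used in [1].

**Theorem 2 (Rate of dissipative schemes).** *Let the matrices be $\gamma$-dissipative for a constant $\gamma$, and let $\|X(0)-\mathbf 1w^{*T}\|\le R$ for some $w^*\in\mathcal W^*$.*

*(a) For all $T$ and all step-sizes with positive sum,*

$$\frac1n\sum_i\mathbb EF(\tilde w_i(T))-F^*\le\frac{R^2+5\gamma L^2\sum_{t\le T}\alpha_t^2}{2\sum_{t\le T}\alpha_t}. \tag{5}$$

*For $\alpha_t=R/(L\sqrt{5\gamma T})$, the right side equals $RL\sqrt{5\gamma/T}$.*

*(b) Suppose also that the agents start at a common point, and that $M_\infty(X(t-1))^2\le K\delta_t$ for all $t$ and a constant $K\ge1$. If $T\ge K^2$ and $\alpha_t=R(T+1-t)/(L\sqrt{\gamma T^3})$, then*

$$\mathbb E\max_iF(w_i(T))-F^*\le C\,RL\sqrt{\gamma/T},$$

*where $C$ is an absolute constant.*

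For a max-dissent rule we may take $(\gamma,K)=(\Gamma,\Lambda)$. For Load-Balancing we may take $(\gamma,K)=(2\Gamma_{\rm gl},2\Lambda_{\rm gl})$.

*Proof.* We have $\frac1n\sum_iF(w_i(t))\le F(\bar x(t-1))+Lm_t$. Take expectations in (2) with $v=w^*$, sum over $t$, and apply Jensen's inequality. This proves (a). Part (b) is proven in Appendix B. ∎

### 6.2 A lower bound for every rule

We now show that no rule does better than max-dissent.

**Theorem 3 (Lower bound).** *Fix a communication model, numbers $R,L>0$, a horizon $T$, step-sizes $\alpha_1,\dots,\alpha_T\ge0$, and weights $\omega_1,\dots,\omega_T\ge0$ that sum to one. Assume one of the following.*

*(A) $\alpha_t\le\max\{\alpha_1,R/L\}$ for all $t$.*

*(B) The weights are concentrated on a single round.*

*Then there are a problem in dimension $n+1+T$ satisfying Assumptions 1 and 2, a common starting point at distance $R$ from a minimizer, and a choice of subgradients such that every rule satisfies*

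$$\mathbb EF\Big(\sum_t\omega_t\bar w(t)\Big)-F^*\ge\frac{RL}{320}\sqrt{\frac{\Gamma}{\max\{T,\Lambda\}}}. \tag{6}$$

*The rule may depend on the problem and on all future menus.*

Condition (A) includes every step-size sequence allowed in [1]. It also includes schedules that insert zero steps in order to communicate more. By convexity, (6) is also a lower bound on the agents' mean error $\frac1n\sum_i\mathbb EF(\sum_t\omega_tw_i(t))-F^*$.

Let $\mathrm{Err}_T$ be the worst-case value of this mean error, minimized over all rules and over all steps and weights satisfying (A) or (B). The worst case is over all dimensions, problems, choices of subgradients, and common starting points within distance $R$ of $\mathcal W^*$. Theorems 2 and 3 together give the exact rate.

**Corollary 2 (Optimality of maximal dissent).** *For every communication model and every $T\ge\Lambda$,*

$$\frac{1}{320}\,RL\sqrt{\frac\Gamma T}\ \le\ \mathrm{Err}_T\ \le\ \sqrt5\,RL\sqrt{\frac\Gamma T},$$

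*and the max-dissent rule achieves the upper bound. In particular, up to an absolute constant:*

- *For $T\ge2nD^2$, Global Max-Gossip has error $RL\,\sigma(\mathcal G)\sqrt{n/T}$ and is optimal among all rules that average one edge per round.*
- *For $T\ge2n^2D$, Local Max-Gossip is optimal among all rules in which a uniformly random agent averages with a neighbor of its choice.*

*For $T\ge\Lambda^2$, the last iterate of every agent achieves the same order.*

The proof of Theorem 3 has two parts. First, we turn a maximizer in Definition 2 into a problem on which imperfect consensus pushes the network mean *away* from the minimizer. A rule can resist this drift only by dissipating variance, and little variance is available unless the steps are large. Second, we add coordinates that penalize large steps.

Let $\kappa=1/20$. Choose $Z\in\mathbb R^{n\times n}$ with $\bar z=0$ and $M(Z)^2=\Gamma\mathcal D(Z)$, scaled so that $\max\{T,\Lambda\}\,\mathcal D(Z)=\kappa^2$. Then

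$$\max_i\|z_i\|\le\kappa,\qquad T\mathcal D(Z)\le\kappa^2,\qquad \theta:=\frac{M(Z)}4=\frac1{80}\sqrt{\frac\Gamma{\max\{T,\Lambda\}}}\le\frac1{80}. \tag{7}$$

Define

$$\beta_t=\frac{L\alpha_t}2,\qquad S_t=\sum_{s\le t}\beta_s,\qquad Q_t=\sum_{s\le t}\beta_s^2,\qquad \rho_t=R+\theta S_t .$$

For $(p,y)\in\mathbb R^n\times\mathbb R$, let

$$\phi_i(p,y)=\|p-yz_i\|-\theta y .$$

**Lemma 2 (Drift).** *Each $\phi_i$ is convex and $\sqrt2$-Lipschitz, and $\frac1n\sum_i\phi_i(p,y)\ge\theta|y|$. Run (1) on these functions with steps $\beta_t$ from the common point $(0,R)$. For every rule and every choice of subgradients, the mean $\bar y(t)$ of the last coordinate of $X(t)$ satisfies*

$$\mathbb E\,\bar y(t)\ge0.9\,\rho_t-0.1\sqrt{Q_t},\qquad 0\le t\le T .$$

Call a time $t\le T$ *irregular* if $\sqrt{Q_t}\ge4\rho_t$. To handle such times, we adapt the idea of Harvey et al. [16] of sending each subgradient step into a fresh coordinate. For $a\in\mathbb R^T$ with $a\ge0$, let

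$$h_a(v)=\sum_{s=1}^Ta_s\max\{v_s,0\}+\max\{0,-v_1,\dots,-v_T\}.$$

**Lemma 3 (Large steps).** *Under (A), there are $a\ge0$ with $\|a\|\le\frac14$ and a subgradient trajectory $v(t)\in v(t-1)-\beta_t\partial h_a(v(t-1))$, with $v(0)=0$, such that for every $t\le T$:*

1. *$v(t)\ge0$;*
2. *$\langle a,v(t)\rangle\ge\frac14\theta\sqrt{Q_t}$ if $t$ is irregular.*

*For arbitrary step-sizes, the same can be achieved at any one prescribed time $t$.*

Lemmas 2 and 3 are proven in Appendices C and D.

*Proof of Theorem 3.* Take $a$ from Lemma 3. Under (B), with all the weight on round $t_0$, prescribe the time $t_0-1$. Let

$$f_i(p,y,v)=\tfrac L2\big(\phi_i(p,y)+h_a(v)\big),$$

and start all agents at $(0,R,0)$. Each $f_i$ is convex, with Lipschitz constant at most $\frac L2\sqrt{2+(5/4)^2}<L$. Lemma 2 gives $F\ge0=F(0)$, and

$$F(p,y,v)\ge\tfrac L2\big(\theta y+\langle a,v\rangle\big). \tag{8}$$

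In the $v$-coordinates, let all agents follow the trajectory of Lemma 3. Averaging leaves these common coordinates unchanged. Lemma 2 applies to the other coordinates.

Consider any time $t$ covered by Lemma 3. If $t$ is not irregular, then $\mathbb E\bar y(t)\ge\rho_t/2$ and $\langle a,v(t)\rangle\ge0$. If $t$ is irregular, the gain $\frac14\theta\sqrt{Q_t}$ exceeds the loss $0.1\,\theta\sqrt{Q_t}$. In both cases,

$$\theta\,\mathbb E\bar y(t)+\langle a,v(t)\rangle\ge\theta R/2 .$$

The right side of (8) is linear, and $\bar w(t)=\bar x(t-1)$. Hence $\mathbb EF(\sum_t\omega_t\bar w(t))\ge LR\theta/4$. By (7), this is (6). ∎

### 6.3 Load-Balancing

Load-Balancing can average many edges per round, so the one-edge lower bound does not apply to it. By (5) and Propositions 1 and 2, with a constant step $\alpha$ it satisfies

$$\limsup_{T\to\infty}\frac1n\sum_i\mathbb EF(\tilde w_i(T))-F^*\le10\,n\,\sigma(\mathcal G)^2\alpha L^2\le10\,n^3\alpha L^2 \tag{9}$$

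from every initial state. In the experiments of [1], its advantage over Global Max-Gossip grows with the diameter. One might therefore expect (9) to be loose on a long cycle. In the worst case it is tight.

**Theorem 4 (Load-Balancing on the cycle).** *Let $\mathcal G$ be the cycle on $n$ nodes, with $n$ larger than an absolute constant. For all $\alpha,L>0$, there are differentiable functions on $\mathbb R^2$ satisfying Assumptions 1 and 2, and an initial state, with the following property. Load-Balancing with constant step $\alpha$ averages exactly one edge in every round, and*

$$F(w)-F^*\ge n^3\alpha L^2/5000$$

*for every agent $i$ and every convex combination $w$ of the iterates $w_i(t)$.*

The proof, in Appendix E, constructs a single wave of averaging that circles the graph forever. Every other edge is blocked by a longer adjacent edge.

For even $n$, one could instead pick one of the two perfect matchings of the cycle at random. This gives $\mathcal D\ge\nu V/4$, and hence $\Gamma=O(n^2)$. So the worst-case limiting error of Load-Balancing exceeds that of this state-independent scheme by a factor of order at least $n$.

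### 6.4 Discussion

The rate in [1] is stated for each agent, whereas (5) averages over agents. A bound for each agent also holds at every horizon. Assume a common start, and let $K$ be as in Theorem 2(b). Then (3) gives $\sum_t\mathbb E\delta_t\le6\gamma L^2\sum_t\alpha_t^2$. By Cauchy–Schwarz, each agent satisfies (5) with the additional term $\sqrt{6\gamma K}\,L^2\sum_t\alpha_t^2/\sum_t\alpha_t$.

Our optimality statements concern the iteration (1). Methods that exchange additional variables, such as [11], can have a smaller dependence on the network. Theorem 3 is a worst case over dimensions. Theorem 4 uses a constant step and an initial state that is not at consensus.

## 7 Examples

The table gives the exact order of $\Gamma$, with uniform neighbor choice for Randomized Gossip. The network factor from [1, Corollary 2] is in parentheses. That factor plays the role of $\gamma$ in (5), so the two are comparable once the steps are tuned.

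| Graph | Global Max-Gossip | Local Max-Gossip | Randomized Gossip |
|---|---|---|---|
| Complete, star | $n$ ($n$) | $n$ ($n^2$) | $n$ ($n^3$) |
| Bounded-degree expander | $n$ ($n\log^2n$) | $n$ ($n^2\log^2n$) | $n$ ($n^3\log^2n$) |
| Hypercube | $n\log n$ ($n\log^2n$) | $n\log n$ ($n^2\log^2n$) | $n\log n$ ($n^3\log^2n$) |
| Square grid | $n^2$ ($n^2$) | $n^2$ ($n^3$) | $n^2$ ($n^4$) |
| Line, cycle | $n^3$ ($n^3$) | $n^3$ ($n^4$) | $n^3$ ($n^5$) |
| Two equal cliques joined by an edge | $n$ ($n$) | $n^2$ ($n^2$) | $n^3$ ($n^3$) |

In the first five rows, the upper bounds follow from $\Gamma_{\rm rg}\le2nk^*/\nu$. The ratio $k^*/\nu$ has order $1$, $1$, $\log n$, $n$, and $n^2$, respectively. The lower bounds follow from $\Gamma_{\rm gl}=2n\sigma^2$. We use $\sigma^2\ge\frac14$ in the first two rows, and the standard embeddings with unit edges in the next three.

In the last row, $D=3$, so Proposition 1 gives the upper bounds and $\Gamma_{\rm gl}\ge n/2$. The state equal to $+1$ on one clique and $-1$ on the other has $M=1$, $\mathcal D_{\rm loc}=4/n^2$, and $\mathcal D_{\rm rg}=8/n^3$. This gives the other two lower bounds. By Corollary 2, the three schemes are polynomially separated on this graph.

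The diameter can overestimate the factor polynomially even for Global Max-Gossip. A clique with a pendant path of length $\lfloor\sqrt n\rfloor$ has $\bar D=O(1)$. Hence $\Gamma_{\rm gl}=\Theta(n)$, while $nD^2=\Theta(n^2)$.

## 8 Conclusions

One constant determines the worst-case rate of each gossip scheme of [1] on each graph. No other use of the same communication in (1) improves on maximal dissent by more than an absolute factor.

Three questions remain open. We have determined the factor of Load-Balancing in the worst case over graphs, but not on each graph. We have not determined the rate for $T<\Lambda$ when $\Lambda$ is much larger than $\Gamma$. Finally, the optimal rate in a fixed low dimension may be smaller than the dimension-free rate.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The identity $\Gamma_{\rm gl}=2n\sigma^2$ follows by scaling the longest edge to length one. If all edges have length at most one, then

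$$\|x_i-\bar x\|\le\frac1n\sum_j\operatorname{dist}(i,j).$$

This gives $\sigma\le\bar D$ and $\Lambda_{\rm gl}\le2nD^2$. The variational characterization of $\nu$ gives, for every $X$,

$$n\nu V(X)\le\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2. \tag{10}$$

Hence $\sigma^2\le|\mathcal E|/(n\nu)$. The state $I/\sqrt2$ shows that $\sigma^2\ge\frac12(1-\frac1n)\ge\frac14$.

For Local Max-Gossip, join $i$ to $j$ by a shortest path and charge each edge to its first endpoint. Cauchy–Schwarz gives $\|x_i-x_j\|^2\le D\cdot2n^2\mathcal D_{\rm loc}(X)$. Hence $\Lambda_{\rm loc}\le2n^2D$.

The formulas in Section 3 give $\mathcal D_{\rm rg}\le\mathcal D_{\rm loc}\le\mathcal D_{\rm gl}$. For uniform neighbor choice, they also give $\mathcal D_{\rm rg}\ge\mathcal D_{\rm loc}/n$. In that case $P_{ij}+P_{ji}\ge1/k^*$ on every edge, so (10) gives $\mathcal D_{\rm rg}\ge\nu V/(2nk^*)$. ∎

*Proof of Proposition 2.* Let $H$ be the subgraph formed by the edges of maximal length in $X(t-1)$. Let it have $k$ vertices, with degrees $h_i\in[1,k-1]$. The farthest neighbors of a vertex of $H$ are exactly its neighbors in $H$, and all of them request it. So an edge $\{i,j\}$ of $H$ is averaged with probability $1/(h_ih_j)$. The expected number of averaged edges of $H$ is

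$$\frac12\sum_{i\in H}\ \sum_{j:\{i,j\}\in H}\frac1{h_ih_j}\ge\frac k{2(k-1)}\ge\frac12 .$$

The averaged edges are disjoint, so their variance reductions add. Each edge of $H$ contributes $\mathcal D_{\rm gl}(X(t-1))$. ∎

## Appendix B. Proof of Theorem 2(b)

We use the comparison of successive tail averages due to Shamir and Zhang [17]. Linearly decaying steps were shown to be optimal for the centralized method by Zamani and Glineur [18]. The additional work here is to bound the disagreement on every tail.

Write $\alpha_t=ak$, where $k=T+1-t$ and $a=R/(L\sqrt{\gamma T^3})$. Put $c=3\gamma a^2L^2$ and $V_t=\mathbb EV(X(t))$.

**Disagreement on a tail.** We have $V_0=0$ and $V_{t-1}\le K\,\mathbb E\delta_t$. So (3) gives $V_t\le(1-\frac1{2K})V_{t-1}+ck^2$. Iterating,

$$V_{t-1}\le c\sum_{j\ge1}\Big(1-\frac1{2K}\Big)^{j-1}(k+j)^2\le2Kc\,(k^2+4Kk+8K^2)\le2Kc\,(k+3K)^2 .$$

Summing (3) from $t$ to $T$ now gives

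$$\sum_{s=t}^T\mathbb E\delta_s\le2V_{t-1}+2ck^3\le2c\,(k+3K)^3. \tag{11}$$

By Cauchy–Schwarz and $m_s^2\le\gamma\delta_s$,

$$J_t:=\sum_{s=t}^T\Big(\tfrac12L^2\alpha_s^2+2L\alpha_s\mathbb Em_s\Big)\le6\gamma a^2L^2k^3\Big(1+\frac{3K}k\Big)^{3/2}. \tag{12}$$

**The network mean.** We have $\bar x(s)=\bar w(s)-\alpha_s\bar g(s)$. Convexity and Assumption 2 give

$$\langle\bar g(s),\bar w(s)-v\rangle\ge F(\bar w(s))-F(v)-2Lm_s .$$

Telescoping squared distances shows that, on every sample path and for every $v$,

$$\sum_{s=t}^T\alpha_s\big(F(\bar w(s))-F(v)\big)\le\tfrac12\|\bar w(t)-v\|^2+\sum_{s=t}^T\big(\tfrac12L^2\alpha_s^2+2L\alpha_sm_s\big). \tag{13}$$

Define

$$r_t=\mathbb EF(\bar w(t))-F^*,\qquad \Sigma_t=\sum_{s=t}^T\alpha_s=\frac{ak(k+1)}2,\qquad \mu_t=\frac1{\Sigma_t}\sum_{s=t}^T\alpha_sr_s .$$

Taking $t=1$ and $v=w^*$ in (13) gives $\mu_1\le(R^2+2J_1)/(aT^2)$. Taking $v=\bar w(t)$ gives $\mu_t-r_t\le J_t/\Sigma_t$. Hence, for $t<T$,

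$$\mu_{t+1}-\mu_t=\frac{\alpha_t}{\Sigma_{t+1}}(\mu_t-r_t)\le\frac{4J_t}{ak(k^2-1)}\le\frac{16J_t}{3ak^3}.$$

Since $T\ge K^2$,

$$\sum_{k\le T}\Big(1+\frac{3K}k\Big)^{3/2}\le\sqrt2\,(T+14K^{3/2})\le22T .$$

Together with (12), this yields

$$r_T=\mu_T\le\frac{R^2}{aT^2}+(96+32\cdot22)\,\gamma aL^2T .$$

**Individual agents.** By (11) with $k=1$,

$$L\,\mathbb EM_\infty(W(T))\le L\sqrt{K\,\mathbb E\delta_T}\le20\sqrt\gamma\,aL^2K^2\le20\gamma aL^2T .$$

Finally, $R^2/(aT^2)=\gamma aL^2T=RL\sqrt{\gamma/T}$. Adding the last two bounds proves the claim with $C=821$. ∎

## Appendix C. Proof of Lemma 2

**The functions.** Each $\phi_i$ is convex and positively homogeneous. Its subgradients have the form

$$g=\big(u,\,-\langle z_i,u\rangle-\theta\big),\qquad\|u\|\le1 .$$

By (7) and homogeneity, every subgradient at $(p,y)$ satisfies

$$\|g\|^2\le2,\qquad\langle g,(z_i,1)\rangle=-\theta,\qquad\langle g,(p,y)\rangle=\phi_i(p,y)\ge-\theta y. \tag{14}$$

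Let $\psi=\frac1n\sum_i\|p-yz_i\|$. Since $\bar z=0$, we have $\|p\|\le\psi$. Hence $4\theta|y|=|y|M(Z)\le\|p\|+\psi\le2\psi$. This gives $\frac1n\sum_i\phi_i\ge2\theta|y|-\theta y\ge\theta|y|$.

**The available energy.** Let $P(t)$ be the first $n$ columns of $X(t)$, and define

$$H_t=\|X(t)\|^2+\sum_{s\le t}q_{A(s)}(X(s-1)),\qquad H_0=R^2 .$$

The first and third relations in (14), together with $\bar y(t-1)\le\sqrt{H_{t-1}}$, give

$$H_t\le H_{t-1}+2\theta\beta_t\bar y(t-1)+2\beta_t^2\le\big(\sqrt{H_{t-1}}+\theta\beta_t\big)^2+2\beta_t^2 .$$

By induction and the triangle inequality in $\mathbb R^2$, on every sample path,

$$\sqrt{H_t}\le\rho_t+\sqrt{2Q_t}. \tag{15}$$

**The drift.** By the second relation in (14), the subgradient step of round $s$ raises $\langle Z,P\rangle+\bar y$ by exactly $\theta\beta_s$. Averaging preserves $\bar y$. Therefore

$$\bar y(t)=\rho_t-\langle Z,P(t)\rangle-\sum_{s\le t}\big\langle Z,(I-A(s))P(s-1)\big\rangle. \tag{16}$$

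A matrix $A$ in a menu is symmetric with spectrum in $[0,1]$, so $0\preceq I-A\preceq I-A^2$. Cauchy–Schwarz for the form $I-A$ gives

$$|\langle Z,(I-A)P\rangle|\le\sqrt{q_A(Z)\,q_A(P)}\le\sqrt{q_A(Z)\,q_A(X)}.$$

A second application of Cauchy–Schwarz, to the terms in (16), gives

$$\bar y(t)\ge\rho_t-\sqrt{NH_t},\qquad\text{where } N=\|Z\|^2+\sum_{s\le T}\max_{A\in\mathcal M_s}q_A(Z).$$

The variable $N$ depends only on the menus, not on the rule. By (7), $\mathbb EN=\|Z\|^2+T\mathcal D(Z)\le2\kappa^2$. Since the bound (15) is deterministic,

$$\mathbb E\bar y(t)\ge\rho_t-\sqrt2\,\kappa\big(\rho_t+\sqrt{2Q_t}\big)\ge0.9\,\rho_t-0.1\sqrt{Q_t}. \qquad∎$$

## Appendix D. Proof of Lemma 3

At a point $v\ge0$, the vector with entries $a_s$ where $v_s>0$, and zero elsewhere, is a subgradient of $h_a$. It remains a subgradient if we replace one entry $t$ with $v_t=0$ by $-1$.

If no relevant time is irregular, take $a=0$ and $v(t)=0$.

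**Under (A).** Let $b=\max\{\beta_1,R\}$, so that $\beta_t\le b$ for all $t\le T$. Extend the steps by $\beta_t=b$ for $t>T$. Let $\tau\le T$ be the last irregular time.

For $1\le s\le\tau$, let $\ell_s$ be the smallest number of the form $S_k-S_s$ that is at least $\sqrt{R^2+Q_s}/\theta$. Since $b\le\sqrt{R^2+Q_s}$,

$$\frac b\theta\le\frac{\sqrt{R^2+Q_s}}\theta\le\ell_s\le(1+\theta)\frac{\sqrt{R^2+Q_s}}\theta. \tag{17}$$

Put $a_s=\beta_s/\ell_s$ for $s\le\tau$, and $a_s=0$ otherwise. Define

$$v_s(t)=a_s\max\{\ell_s-(S_t-S_s),\,0\}\quad\text{for } s\le\min\{t,\tau\}, \tag{18}$$

and $v_s(t)=0$ otherwise.

Thus coordinate $s\le\tau$ jumps from $0$ to $\beta_s$ in round $s$. It then falls by $a_s\beta_t$ in each round $t$ until, by the choice of $\ell_s$, it lands exactly on zero and stays there. By the first paragraph, (18) is a subgradient trajectory.

Because $\tau$ is irregular, $Q_\tau\le bS_\tau\le b\sqrt{Q_\tau}/(4\theta)$. With (17), this gives $\|a\|\le\theta\sqrt{Q_\tau}/b\le\frac14$.

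Now let $t$ be irregular, and consider the indices $s\le t$ with $Q_s\ge Q_t/4$. Their values $\beta_s^2$ sum to at least $\frac34Q_t$. For these indices, (17) and $\sqrt{Q_t}\ge4(R+\theta S_t)$ give

$$2S_t\le\ell_s\le\frac{3\sqrt{Q_t}}{2\theta}.$$

Hence $v_s(t)\ge\beta_s/2$ and $a_s\ge2\theta\beta_s/(3\sqrt{Q_t})$. Summing over these indices gives $\langle a,v(t)\rangle\ge\frac14\theta\sqrt{Q_t}$.

**At one prescribed time.** Let the steps be arbitrary, and let the prescribed time $\tau$ be irregular. Use the same definitions of $a$ and $v$, now with $\ell_s=\sqrt{Q_\tau}/\theta\ge4S_\tau$ for all $s\le\tau$. No positive coordinate returns to zero by time $\tau$, so (18) is a subgradient trajectory up to that time. Continue it arbitrarily afterwards. We have $\|a\|=\theta$ and $\langle a,v(\tau)\rangle\ge\frac34\theta\sqrt{Q_\tau}$. ∎

## Appendix E. Proof of Theorem 4

Identify $\mathbb R^2$ with $\mathbb C$, and index the agents modulo $n$. Put

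$$\zeta=e^{2\pi\mathrm i/n},\qquad r=1-n^{-3},\qquad\mu=\frac{1}{\alpha n^3},\qquad\eta=\frac{2-r^{n-1}\zeta-r\zeta^{-1}}{1-r^n},\qquad c=\frac\eta{\zeta-1}.$$

Taylor expansion gives $\eta=1+4\pi^2+O(1/n)$. Hence $|c|<6.5\,n$ for large $n$.

Let $f_j$ be the Huber function centered at $c\zeta^j$. It equals $\frac\mu2|x-c\zeta^j|^2$ within distance $7n$ of its center, and grows with constant radial slope $7n\mu$ beyond that. It suffices to treat $L=7n\mu$. Indeed, replacing $f_j(x)$ by $s^2f_j(x/s)$ and $X(0)$ by $sX(0)$ multiplies $L$ by $s$ and all errors by $s^2$.

**Dynamics of the edges.** Write $y_j=x_{j+1}-x_j$ for the difference across edge $j$. Averaging edge $j$ sets $y_j$ to zero and adds half its old value to each of $y_{j-1}$ and $y_{j+1}$. While all agents are in their quadratic regions, a gradient step acts on each $y_j/\zeta^j$ by the map

$$\Psi(p)=rp+(1-r)\eta .$$

Define

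$$p_0=2,\qquad p_1=(1-r)\eta,\qquad p_k=r^{k-1}\zeta+(1-r^k)\eta\quad(2\le k\le n-1).$$

Direct substitution gives

$$\Psi(0)=p_1,\qquad\Psi(p_1+\zeta)=p_2,\qquad\Psi(p_k)=p_{k+1}\ \ (2\le k\le n-2),\qquad\Psi(p_{n-1}+\zeta^{-1})=p_0 .$$

The last identity is the definition of $\eta$. Set $y_j(t)=\zeta^jp_{t-j}$, with indices modulo $n$. The four identities say that averaging edge $t$ and then taking a quadratic gradient step maps $y(t)$ to $y(t+1)$.

These two operations multiply $\sum_jy_j$ by $r$, because $\sum_j\zeta^j=0$. The formula for $y_j(t)$ shows that they also multiply it by $\zeta\ne r$. So the sum is zero, and $y(t)$ is the difference vector of a unique state $X(t)$ with mean zero. Both operations preserve a zero mean. We start the method at $X(0)$.

**Only one edge is averaged.** Uniformly for $2\le k\le n-1$, we have $p_k=1+O(1/n)$. Also $p_1=O(n^{-3})$. For $2\le k\le n-2$,

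$$|p_{k+1}|^2-|p_k|^2\ge2(1-r)\operatorname{Re}\big(\overline{p_k}\,(\eta-p_k)\big)=2(1-r)\big(4\pi^2+O(1/n)\big).$$

For large $n$, it follows that

$$|p_1|<|p_2|<\dots<|p_{n-1}|<|p_0| .$$

In the state $X(t)$, edge $t$ is therefore strictly the longest, and every other edge is adjacent to a strictly longer one. So Load-Balancing averages edge $t$ and no other.

**The error.** The numbers $x_j(t)-\zeta^j/(\zeta-1)$ have mean zero. Their successive differences have total modulus $\sum_k|p_k-1|=O(1)$. Averaging moves an agent by at most one. Hence, uniformly in $j$ and $t$,

$$w_j(t)=\frac{\zeta^j}{\zeta-1}+O(1). \tag{19}$$

In particular, $|w_j(t)-c\zeta^j|=2\pi n+O(1)<7n$. The agents thus stay in their quadratic regions, and by induction $X(t)$ is the true trajectory.

On the disc $|x|\le n/2$, all the $f_j$ are quadratic, and $F(x)=\frac\mu2(|x|^2+|c|^2)$. So $0$ minimizes the convex function $F$. By (19), any convex combination $w$ of one agent's iterates has $|w|=n/(2\pi)+O(1)$, which lies in $[n/7,n/2]$ for large $n$. Therefore

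$$F(w)-F^*\ge\frac{\mu n^2}{98}=\frac{n^3\alpha L^2}{4802}. \qquad∎$$

## References

[1] A. Verma, M. M. Vasconcelos, U. Mitra, and B. Touri, "Maximal dissent: a state-dependent way to agree in distributed convex optimization," arXiv:2205.00647, 2022.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, 2009.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, 2006.

[4] D. Üstebay, B. Oreshkin, M. Coates, and M. Rabbat, "Greedy gossip with eavesdropping," *IEEE Trans. Signal Processing*, 2010.

[5] R. Gower, D. Molitor, J. Moorman, and D. Needell, "Adaptive sketch-and-project methods for solving linear systems," arXiv:1909.03604, 2019.

[6] M. Costantini, N. Liakopoulos, P. Mertikopoulos, and T. Spyropoulos, "Pick your neighbor: local Gauss-Southwell rule for fast asynchronous decentralized optimization," arXiv:2207.07543, 2022.

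[7] I. Lobel, A. Ozdaglar, and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," *Mathematical Programming*, 2011.

[8] S. S. Alaviani and A. G. Kelkar, "Distributed convex optimization with state-dependent (social) interactions over random networks," arXiv:2412.20354.

[9] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: convergence analysis and network scaling," *IEEE Trans. Automatic Control*, 2012.

[10] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[12] P. Bianchi, G. Fort, and W. Hachem, "Performance of a distributed stochastic approximation algorithm," arXiv:1203.1505, 2012.

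[13] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geometric and Functional Analysis*, 1998.

[14] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Review*, 2006.

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[16] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," arXiv:1812.05217, 2018.

[17] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," *ICML*, 2013.

[18] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.
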